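# Full Rank Does Not Multiply the Coded Caching Gain: A Kakeya Converse for Multi-Server Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ servers that deliver files to $K$ users, whose caches together hold $t$ copies of a library of $N\ge K$ files. The known scheme for full-rank linear networks has gain $t+L$, while flexible networks reach $L(t+1)$. Cut-set bounds cannot tell the two classes apart. We prove that the difference is real for a family of full-rank networks: those whose transfer matrix is a Vandermonde matrix over a subfield with fewer than $2K$ elements. On these networks, every scheme with uncoded placement has gain at most $t+1+2K\log L/\log K$, for any delivery code and any block length. With arbitrary placement, the bound holds up to a factor of five. A new scheme shows that, for uncoded placement, integer $t$ and a fixed cache fraction, the optimal gain on these networks is $t+\Theta(K\log L/\log K)$. Under the same conditions, it gives $t+\Omega(K/\log K)$ on every full-rank network of characteristic two with $L\ge2$. The converse rests on an entropy form of the finite field Kakeya theorem. It does not cover generic matrices over much larger fields.

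## I. Introduction

Coded caching lets one transmission serve many users with different requests. With a single server, and caches that together hold $t$ copies of the library, each transmission serves $t+1$ users [2]. Shariatpanahi, Motahari and Khalaj [1] asked what $L$ servers add, and how the answer depends on the network. In a *flexible* network, which can route each server to any group of users, they obtained the gain $L(t+1)$ and proved order optimality. In a *linear* network, where every user receives a fixed linear combination of the server outputs, they obtained $t+L$. The second scheme only needs every $L$ rows of the transfer matrix to be independent.

The two gains can differ by a factor close to $L$. Yet in both networks any $s$ users lie behind a minimum cut of size $\min(s,L)$, so the cut-set bound is the same. This leaves a basic question. Is the additive gain a limitation of linear networks, or only of the scheme?

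Later work gives evidence in both directions. Among one-shot linear schemes, $t+L$ is optimal within a factor of two [3], and exactly optimal under uncoded placement [4]. On the other hand, interference alignment over generic time-varying Gaussian channels comes within a factor of two of the multiplicative gain [5]. Converses for unrestricted codes that go beyond cut-set arguments, such as [6], use the transmitter's uncertainty about the channel. To our knowledge, no converse has ruled out the multiplicative gain on a full-rank network that is perfectly known.

In this paper, we give such a converse. It applies to *Reed–Solomon networks*, in which each user receives the value of a polynomial at its own point of a finite field. When the points fill more than half of a subfield, the cache fraction is fixed and $L=K^{o(1)}$, the additional servers change the gain under uncoded placement only by a factor $1+o(1)$. Under uncoded placement, we also determine the order of the term that they add. It is $L-1$ for codes that are linear over the network's field, and of order $K\log L/\log K$ for general codes.

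The converse has two ingredients. The first is an inequality which says that no user receives much more entropy than the average user. It is a variant of known results. It comes from Dvir's polynomial method [7], as developed for curves and multiplicities in [8], [9], with random projections as in [11] and unequal multiplicities as in [12]. Green and Ruzsa [10, Theorem 1.3] proved an entropy form for lines. The second ingredient is a genie built from Slepian–Wolf hashes [13]. It reveals much about the typical user's signal and almost nothing about one chosen user's signal, which brings the inequality to bear on caching.

Our scheme uses codes that are linear only over $\mathbb F_2$. The value of such codes is known from finite field interference networks [16] and from the repair of Reed–Solomon codes [17]. We combine them with an exterior algebra identity that is familiar from matrix factorizations [18]. The aim of evaluating an arbitrary function at logarithmic amortized cost is suggested by Potechin's branching programs [19].

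We write $[K]=\{1,\dots,K\}$. Logarithms are binary, $H(\cdot)$ is entropy in bits, and bold $\mathbf H$ is the transfer matrix. Section II gives the model, and Section III states and discusses the results. Section IV proves the converses, and Section V describes the scheme. Section VI concludes. The entropy inequality is proved in Appendix A.

## II. Model and Assumptions

There are $L$ servers and $K$ users, with $2\le L\le K$. Every server holds $N\ge K$ independent uniform files $W_1,\dots,W_N$ of $F$ bits. User $k$ stores a function $Z_k$ of the library, of at most $MF$ bits, where $0\le M<N$. We put
$$\gamma=M/N,\qquad t=K\gamma .$$

Symbols belong to $\mathbb F_q$, with $q=2^m$. After the demands $d_1,\dots,d_K$ are announced, server $l$ sends a block $X_l\in\mathbb F_q^T$ that depends on the library and the demands. User $k$ receives
$$Y_k=\sum_{l=1}^L h_{k,l}X_l$$
and must recover $W_{d_k}$ from $Y_k$, $Z_k$ and the demands. The matrix $\mathbf H=(h_{k,l})$ is static and known to everyone in both phases.

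A delay $D$ is *achievable* if there are schemes with $F\to\infty$ and $Tm/F\to D$ whose error probability tends to zero for every demand vector. Thus we measure the coding delay of [1] in units of $F/m$. We consider three infima:

- $D^*$, over all schemes;
- $D_u^*$, over schemes with *uncoded placement*, in which each cache stores a subset of the library bits;
- $D_{\rm lin}^*$, over schemes in which each cache stores a subset of the library symbols and the transmit blocks are $\mathbb F_q$-linear in the library symbols.

The block length is unrestricted in all three, and $D^*\le D_u^*\le D_{\rm lin}^*$. The *gain* of a delay $D$ is $(K-t)/D$. We write $g_u=(K-t)/D_u^*$.

**Full-rank networks.** A network has *full rank* if every $L$ rows of $\mathbf H$ are linearly independent. For integer $t$ with $t+L\le K$, the scheme of [1, Theorem 4] gives
$$D_{\rm lin}^*\le \frac{K-t}{t+L}. \tag{1}$$
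That theorem is stated for random $\mathbf H$. Its proof uses only full rank and a large field of coding coefficients, and the latter is obtained by grouping time slots.

**Flexible networks.** For comparison, if $t\ge1$ is an integer and $L(t+1)\le K$, then a flexible network achieves the delay
$$D_{\rm flex}=\frac{K-t}{L(t+1)} \tag{2}$$
by [1, Theorem 2].

**Reed–Solomon networks.** Let $a_1,\dots,a_K$ be distinct elements of a subfield $\mathbb F_Q\subseteq\mathbb F_q$, and let $h_{k,l}=a_k^{\,l-1}$. This network has full rank. We call it *dense* if $Q<2K$. Dense networks exist for every $K$, and $q$ may be any power of $Q$. Define
$$\kappa=K\,\frac{\log(LQ/K)}{\log Q}. \tag{3}$$
We always have $0\le\kappa\le K$. For a dense network,
$$\kappa\le K\,\frac{\log (2L)}{\log K}\le 2K\,\frac{\log L}{\log K}. \tag{4}$$

**Remark 1.** Scaling the rows of $\mathbf H$, or multiplying $\mathbf H$ on the right by an invertible matrix, changes none of the delays. In particular, for $L=2$ and $K\le q$, every full-rank network is equivalent to a Reed–Solomon network with $Q=q$.

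## III. Main Results: Review and Discussion

We first show the obstruction in a case without caches.

**Example 1.** Take a dense network with $L$ fixed and $K$ large. Half of the users request $W_1$, and the other half request $W_2$. A flexible network serves them with delay one.

Condition on $W_1$, and ignore terms of order $o(F)$. A user in the first half has at most $Tm-F$ bits of entropy left in its signal. A user $j$ in the second half needs at least $F$ bits. Lemma 1 below, applied to the first half together with $j$, shows that $j$ cannot have much more entropy than the average of these users. Hence $Tm\ge(2-o(1))F$ as $K\to\infty$, which is what one server achieves.

With caches, the users no longer split into groups that decode a common message. The following theorem shows that the obstruction remains.

**Theorem 1.** *On every Reed–Solomon network, for $N\ge K$ and $0\le M<N$,*
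$$\text{(a)}\quad D_u^*\ \ge\ \frac{K-t}{t+1+\kappa},\qquad\qquad \text{(b)}\quad D^*\ \ge\ \frac15\cdot\frac{K-t}{t+1+\kappa}.$$

*Proof.* See Section IV. ∎

For linear codes, the same argument works with $L-1$ in place of $\kappa$. So the scheme of [1] cannot be improved on these networks by linear coding across any number of slots.

**Theorem 2.** *On every Reed–Solomon network, for $N\ge K$ and integer $t$ with $t+L\le K$,*
$$D_{\rm lin}^*=\frac{K-t}{t+L}.$$

*Proof.* See Section IV. ∎

One might now expect that the larger term $\kappa$ is an artifact of the proof. The next theorem shows that a term of this order is needed.

**Theorem 3.** *Let $q=2^m$ and $t\in\{0,\dots,K-1\}$. Put $\lambda=1$ for an arbitrary full-rank network, and $\lambda=\lfloor\log L\rfloor$ for a Reed–Solomon network. Let $r=\lceil 2\log K/\lambda\rceil$. Then*
$$D_u^*\le\frac{K-t}{t+1}\left(1-\frac{K-t-1}{(4r+2)K}\right).$$
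*This delay is approached with zero error by $\mathbb F_2$-linear codes.*

*Proof.* See Section V. ∎

**Corollary 1.** *Let $N\ge K$, and let $t$ be an integer. On every dense Reed–Solomon network,*
$$t+\frac{\gamma(1-\gamma)}{28}\cdot\frac{K\log L}{\log K}\ \le\ g_u\ \le\ t+1+2\,\frac{K\log L}{\log K}. \tag{5}$$
*On every full-rank network over a field $\mathbb F_{2^m}$,*
$$g_u\ge t+\frac{\gamma(1-\gamma)K}{14\log K}.$$

*Proof.* The upper bound is Theorem 1(a) with (4). Theorem 3 and the inequality $1/(1-x)\ge1+x$ give
$$g_u\ge t+1+\frac{(t+1)(K-t-1)}{(4r+2)K}\ge t+\frac{\gamma(1-\gamma)K}{4r+2},$$
where we used $(t+1)(K-t-1)\ge t(K-t)-K$. Finally, $4r+2\le14\log K/\lambda$ and $\lfloor\log L\rfloor\ge\frac12\log L$. ∎

Fix $\gamma\in(0,1)$. On dense networks, Corollary 1 gives
$$g_u=t+\Theta\!\left(\frac{K\log L}{\log K}\right)$$
uniformly in $L$. If $L$ is also fixed, then the largest gain that full rank guarantees under uncoded placement, over all fields $\mathbb F_{2^m}$ and all matrices, is $t+\Theta(K/\log K)$. The scheme of [1] is therefore asymptotically optimal in this worst case, although its second-order term is not.

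**Example 2.** Let $K=Q=2^{16}$, $L=2$ and $\gamma=1/4$, so that $t=16384$. A flexible network has gain at least $32770$. On the Reed–Solomon network with uncoded placement, the best $\mathbb F_q$-linear gain is exactly $16386$. The best gain over all delivery codes lies between $16479$ and $20481$.

Theorem 1(b) separates the two network classes with no restriction on placement or delivery.

**Corollary 2.** *Let $N\ge K\ge 2L$ and $t+1=\lfloor K/L\rfloor$. On a dense Reed–Solomon network,*
$$\frac{D^*}{D_{\rm flex}}\ \ge\ \frac15\left(\frac1L+\frac{4\log L}{\log K}\right)^{-1}.$$
*For $L=\lceil\log K\rceil$, this ratio is $\Omega(\log K/\log\log K)$. Hence the cut-set bound of [1, Lemma 1] is not within any constant factor of the optimal delay on all full-rank linear networks.*

*Proof.* By Theorem 1(b) and (2), the ratio is at least $L(t+1)/\big(5(t+1+\kappa)\big)$. Use (4) and $L(t+1)\ge K/2$. The cut-set bound also holds for flexible networks, so it is at most $D_{\rm flex}$. ∎

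**Remark 2.** Theorem 1 is informative when $\log K$ is close to $\log Q$ and $\log L$ is small compared with $\log K$. It says nothing about a random matrix over a field much larger than $K$, which is the setting in which [1] obtains full rank. What it shows is that full rank alone does not imply a multiplicative gain.

## IV. Converse Bounds: Details

We use the following inequality.

**Lemma 1.** *Let $a_1,\dots,a_K\in\mathbb F_Q$ be distinct, with $L\le K$. Let $X_1,\dots,X_L$ be arbitrarily dependent random vectors in a finite $\mathbb F_Q$-vector space, and put $Y_k=\sum_l a_k^{\,l-1}X_l$. Then, for every $j\in[K]$ and every random variable $V$ with finite range,*
$$\sum_{k=1}^K H(Y_k\mid V)\ \ge\ (K-\kappa)\,H(Y_j\mid V). \tag{6}$$

*Proof.* See Appendix A. ∎

Since $\mathbb F_q^T$ is a vector space over $\mathbb F_Q$, the lemma applies to blocks of any length on a Reed–Solomon network. The next lemma converts it into a cost per message. A piece of data that concerns a set $S$ of users can contribute at most $|S|+\kappa$ times the signal space that it occupies.

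**Lemma 2.** *Consider a Reed–Solomon network. Let $U_1,\dots,U_J,C$ be independent random variables with finite ranges, and let the transmit blocks of length $T$ be functions of them. Given sets $S_1,\dots,S_J\subseteq[K]$, put $U^{(k)}=(U_i:k\in S_i)$ and*
$$\rho_i=\frac1K\sum_{j=1}^K I(U_i;Y_j\mid U_{i+1},\dots,U_J,C).$$
*Then $\sum_i\rho_i\le Tm$, and*
$$\sum_{k=1}^K I(Y_k;U^{(k)}\mid C)\ \le\ \sum_{i=1}^J(|S_i|+\kappa)\,\rho_i. \tag{7}$$

*Proof.* We may argue for each value of $C$ and then average, so assume that $C$ is constant. Write $U_{>i}=(U_{i+1},\dots,U_J)$. Fix a user $j$, and put $\rho_{i,j}=I(U_i;Y_j\mid U_{>i})$. Since $Y_j$ is a function of $U=(U_1,\dots,U_J)$,
$$\sum_i\rho_{i,j}=H(Y_j)\le Tm.$$
This proves the first claim. By independence, $H(U_i\mid Y_j,U_{>i})=H(U_i)-\rho_{i,j}$.

Fix $\delta>0$. Take $\nu$ independent copies of all variables, and denote them by a superscript $\nu$. For large $\nu$, the Slepian–Wolf theorem [13] and Fano's inequality give a function $V_i$ of $U_i^\nu$ with
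$$H(V_i)\le\nu\big(H(U_i)-\rho_{i,j}+\delta\big),\qquad H(U_i^\nu\mid V_i,Y_j^\nu,U_{>i}^\nu)\le\nu\delta .$$
Let $V=(V_1,\dots,V_J)$. We need two properties of this genie.

First, it leaves little uncertainty about each $U_i$. We have
$$H(V_i)\ge I(U_i^\nu;V_i\mid Y_j^\nu,U_{>i}^\nu)\ge\nu\big(H(U_i)-\rho_{i,j}-\delta\big),$$
and therefore
$$H(U_i^\nu\mid V_i)\le\nu(\rho_{i,j}+\delta). \tag{8}$$

Second, it reveals almost nothing about $Y_j$. The chain rule, taken from $i=J$ down to $i=1$, gives $H(U^\nu\mid V,Y_j^\nu)\le J\nu\delta$. Hence
$$H(Y_j^\nu\mid V)\ \ge\ H(U^\nu)-\sum_iH(V_i)-J\nu\delta\ \ge\ \nu\big(H(Y_j)-2J\delta\big). \tag{9}$$

By (8), every user $k$ satisfies
$$I(Y_k^\nu;V)\ \ge\ \nu I(Y_k;U^{(k)})-H\big((U^{(k)})^\nu\mid V\big)\ \ge\ \nu I(Y_k;U^{(k)})-\nu\sum_{i:\,k\in S_i}(\rho_{i,j}+\delta).$$
On the other hand, Lemma 1 for the $\nu$ concatenated blocks, together with (9), gives
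$$\sum_k I(Y_k^\nu;V)\ \le\ \nu\sum_kH(Y_k)-\nu(K-\kappa)\big(H(Y_j)-2J\delta\big).$$
Combine these bounds, divide by $\nu$, and let $\delta\to0$:
$$\sum_kI(Y_k;U^{(k)})\ \le\ \sum_i|S_i|\,\rho_{i,j}+\sum_kH(Y_k)-(K-\kappa)H(Y_j).$$
Now average over $j$. Since $\sum_kH(Y_k)=K\sum_i\rho_i$, we obtain (7). ∎

**Proof of Theorem 1(a).** Let $W_{n,\tau}$ be the bits of file $n$ that are cached by exactly the users in $\tau\subseteq[K]$. Fix distinct demands. The variables $U_i$ are the *pieces* $W_{d_k,\tau}$ with $k\notin\tau$. Such a piece is assigned the set $S_i=\tau\cup\{k\}$. Order the pieces by nondecreasing $|S_i|$, and let $C$ consist of all other library bits.

Define $\rho_i$ as in Lemma 2. For $v\in[K]$, let $\sigma_v$ be the total size of the pieces with $|S_i|=v$, and let $b_v$ be the sum of their $\rho_i$. Then $\sum_vb_v\le Tm$.

Fix $u\in[K]$. Apply Lemma 2 to the pieces with $|S_i|\le u$, and add all other pieces to the conditioning variable. This does not change the $\rho_i$ of the remaining pieces, because each $\rho_i$ already conditions on all later pieces.

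The vector $U^{(k)}$ now consists of the remaining pieces that user $k$ wants and the remaining pieces that it has cached. The cached ones, together with the conditioning variable, determine $Z_k$. By independence and Fano's inequality, the $k$th term on the left of (7) is at least the total size of the wanted ones, minus $o(F)$. Every piece is wanted by exactly one user, so
$$\sum_{v\le u}\sigma_v\ \le\ \sum_{v\le u}(v+\kappa)\,b_v+o(F). \tag{10}$$

Put $w_u=1/(u+\kappa)$ for $u\le K$, and $w_{K+1}=0$. Multiply (10) by $w_u-w_{u+1}\ge0$ and sum over $u$:
$$\sum_{v=1}^K\frac{\sigma_v}{v+\kappa}\ \le\ Tm+o(F). \tag{11}$$

We finish with the averaging step of [14], [15]. Let $x_s$ be the fraction of library bits that are cached by exactly $s$ users. Then $\sum_sx_s=1$ and $\sum_ss\,x_s\le t$. Over all vectors of distinct demands, the average of $\sigma_{s+1}$ is $(K-s)x_sF$. Thus
$$\frac{Tm}{F}+o(1)\ \ge\ \sum_{s=0}^Kx_s\,\frac{K-s}{s+1+\kappa}\ \ge\ \frac{K-t}{t+1+\kappa}.$$
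The last step holds because $(K-s)/(s+1+\kappa)$ is convex and decreasing in $s$. ∎

**Proof of Theorem 1(b).** As in the cut-set argument of [2], we run several deliveries with the same caches.

Let $\ell=\min\{N,\lceil1/\gamma\rceil\}$, with $\ell=N$ if $M=0$. Split the users into $\ell$ groups $G_1,\dots,G_\ell$ of nonincreasing sizes, each of size at most $\lceil K/\ell\rceil$. Empty groups are allowed. Since $N\ge K$, we have $\lceil K/\ell\rceil\le t+1$.

Choose an integer $b\in[N]$ such that $x=N/b\le\ell$. Split the library into $\lceil x\rceil$ batches $B_1,B_2,\dots$ of $b$ files each, where the last batch may be smaller. Run $b$ deliveries in which the users of $G_i$ request every file of $B_i$ at least once. Groups without a batch make arbitrary requests.

Let $Y_k$ collect all $bT$ symbols received by user $k$. Let $U_i$ be the files of $B_i$, and put $S_i=G_i$. For $k\in G_i$, Fano's inequality gives
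$$I(Y_k;U_i)\ge I(Y_k,Z_k;U_i)-H(Z_k)\ge(|B_i|-M)F-o(F).$$
This mutual information is also nonnegative. Put $A=\sum_i(|B_i|-M)^+$. The sequences $|G_i|$ and $(|B_i|-M)^+$, the latter padded with zeros to length $\ell$, are both nonincreasing. Chebyshev's sum inequality and Lemma 2 therefore give
$$\frac K\ell\,AF-o(F)\ \le\ (t+1+\kappa)\,bTm .$$
Since $K-t=K(1-\gamma)$, it remains to choose $b$ so that
$$A/b\ \ge\ (1-\gamma)\,\ell/5. \tag{12}$$

*Case 1: $\ell\le5$.* Take $b=N$. Then $A/b=1-\gamma$.

*Case 2: $\ell\ge6$ and $M\le4/5$.* Here $\ell=N$. Take $b=1$. Then $A=N(1-M)\ge\ell/5$.

*Case 3: $\ell\ge6$ and $M>4/5$.* Here $\gamma<1/5$, so $\ell\le1/\gamma+1\le6/(5\gamma)$. The intervals $[2b/5,3b/5]$ with integer $b\ge2$ cover $[4/5,\infty)$. Choose $b$ such that $\theta=M/b\in[2/5,3/5]$. Then $b\le N$, and $x=\theta/\gamma\le\ell$. With $f=x-\lfloor x\rfloor$,
$$\frac Ab=(x-f)(1-\theta)+(f-\theta)^+\ \ge\ (1-\theta)(x-\theta)=\theta(1-\theta)\,\frac{1-\gamma}{\gamma}.$$
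The inequality uses $(f-\theta)^+\ge(1-\theta)(f-\theta)$. Since $\theta(1-\theta)\ge6/25$ and $1/\gamma\ge5\ell/6$, we obtain (12). ∎

**Proof of Theorem 2.** Achievability is (1). For the converse, it suffices to prove Lemma 2 with $\kappa$ replaced by $L-1$ when the $U_i$ are uniform vectors over $\mathbb F_q$ and the transmit blocks are affine in them for each value of $C$. The proof of Theorem 1(a) then applies unchanged.

We first prove (6) in this setting. Suppose that $Y_k=\mathbf A(a_k)u+c_k$, where $u$ is uniform and $\mathbf A(z)$ is a polynomial matrix of degree at most $L-1$. Then $H(Y_k)=m\operatorname{rank}\mathbf A(a_k)$. Let $w=\operatorname{rank}\mathbf A(a_j)$, and choose a $w\times w$ minor that is nonzero at $a_j$. It is a nonzero polynomial of degree at most $(L-1)w$. It vanishes at $a_k$ to order at least $w-\operatorname{rank}\mathbf A(a_k)$. Hence
$$\sum_k\operatorname{rank}\mathbf A(a_k)\ge(K-L+1)\,w. \tag{13}$$

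Next, we choose a linear genie. Take a basis of the column space of $\mathbf A(a_j)$ greedily, scanning the columns of $U_1$, then those of $U_2$, and so on. Exactly $\rho_{i,j}/m$ columns are taken from $U_i$. Let $V_i$ be the other coordinates of $U_i$. Then (8) and (9) hold with $\nu=1$ and $\delta=0$. Given $V$, the transmit blocks are still affine in a uniform vector. So (13) replaces Lemma 1 in the rest of the proof of Lemma 2. ∎

## V. Achievable Scheme: Details

Put $B=2^\lambda$. We use the network in one way only: in one slot, the servers choose a polynomial of degree less than $B$, and user $k$ learns its value at a point $a_k$, where the points are distinct. A Reed–Solomon network provides this directly.

Any full-rank network provides it with $B=2$. Its rows $\mathbf h_k$ are pairwise independent. Hence
$$\mathbf h_k\!\cdot\!\mathbf v_0\qquad\text{and}\qquad(\mathbf h_k\!\cdot\!\mathbf v_0)(\mathbf h_j\!\cdot\!\mathbf v_1)-(\mathbf h_j\!\cdot\!\mathbf v_0)(\mathbf h_k\!\cdot\!\mathbf v_1),\quad j\ne k,$$
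are nonzero polynomials in the vectors $\mathbf v_0,\mathbf v_1$. Over a large enough extension of $\mathbb F_q$, we can make all of them nonzero at once. Grouping slots realizes the network over that extension without changing the normalized delay, so we rename the extension $\mathbb F_q$. If the servers send $x_0\mathbf v_0+x_1\mathbf v_1$, then user $k$ can compute $x_0+a_kx_1$. The points $a_k=(\mathbf h_k\!\cdot\!\mathbf v_1)/(\mathbf h_k\!\cdot\!\mathbf v_0)$ are distinct.

The following example shows what lies outside the reach of Theorem 2.

**Example 3.** Suppose that the servers send the square roots of $x_0$ and $x_1$. User $k$ squares its observation and obtains $x_0+a_k^2x_1$. With $2^i$th roots, it obtains $x_0+a_k^{2^i}x_1$. Each of these operations takes one slot, so powers of $a_k$ up to $K^2$ can be assembled in about $2\log K$ steps.

We use these steps to encode a message so that it occupies less signal space at the users who do not want it.

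**Lemma 3.** *Let $n=2^K$ and $r=\lceil2\log K/\lambda\rceil$. For every nonempty $S\subseteq[K]$, there is an $\mathbb F_2$-linear map that sends a message of $(r+\frac12)n$ symbols to a vector $E_S(z)$ of $(r+1)n$ polynomials over $\mathbb F_q$, of degree less than $B$, such that:*

1. *for $k\in S$, the vector $E_S(a_k)$ determines the message;*
2. *for $k\notin S$, the vector $E_S(a_k)$ takes exactly $q^{(r+1/4)n}$ values.*

*Proof.* Let $\mathcal P$ be the space of polynomials in $x$ over $\mathbb F_q$ of degree less than $K$. Let $\Lambda$ be its exterior algebra. It has dimension $n$, and we use the wedge products of monomials as its basis. No signs occur, since the characteristic is two.

*Step 1: a rank test.* For $a\in\mathbb F_q$, define the contraction
$$\iota_a(f_1\wedge\dots\wedge f_s)=\sum_{i=1}^s f_i(a)\;f_1\wedge\dots\wedge f_{i-1}\wedge f_{i+1}\wedge\dots\wedge f_s .$$
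It satisfies $\iota_a(f\wedge\omega)=f(a)\,\omega+f\wedge\iota_a\omega$. For nonzero $f\in\mathcal P$, the subspace $f\wedge\Lambda$ has dimension $n/2$.

If $f(a)\ne0$, then $\iota_a$ is injective on this subspace, because $f\wedge\iota_a(f\wedge\omega)=f(a)\,f\wedge\omega$.

If $f(a)=0$, choose a basis $e_1=f,\ e_2=1,\ e_3,\dots,e_K$ of $\mathcal P$ in which every element except $e_2$ vanishes at $a$. Then $\iota_a$ deletes $e_2$ from the wedge products that contain it and annihilates the others. Its kernel on $f\wedge\Lambda$ therefore has dimension $n/4$.

We take $f=f_S=\prod_{k\notin S}(x+a_k)$. Then $f_S(a_k)\neq0$ exactly when $k\in S$.

*Step 2: a short factorization.* The substitution $x\mapsto x+z$ acts on $\Lambda$ by a matrix $R(z)=\sum_e\Gamma_ez^e$. Its degree is at most $0+1+\dots+(K-1)<K^2\le B^r$. From the definitions,
$$R(0)=I,\qquad R(z+z')=R(z)R(z'),\qquad \iota_0R(a)=R(a)\,\iota_a .$$
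In particular, $R(a)$ is invertible.

Comparing coefficients gives $\Gamma_e\Gamma_{e'}=\binom{e+e'}{e}\Gamma_{e+e'}$. The binomial coefficient is odd when $e$ and $e'$ have no binary digit $1$ in common. Expanding each exponent $e<B^r$ in base $B$, we get
$$R(z)=R_r\big(z^{B^{r-1}}\big)\cdots R_2\big(z^{B}\big)R_1(z),\qquad R_i(w)=\sum_{c=0}^{B-1}\Gamma_{cB^{i-1}}\,w^c. \tag{14}$$
This is the standard structure of representations of the additive group in positive characteristic [20].

*Step 3: a chain of observations.* Identify the message with
$$(\omega_0,\omega_1,\dots,\omega_r)\in(f_S\wedge\Lambda)\times\Lambda^r .$$
This space has dimension $(r+\frac12)n$. For a point $a$, define
$$y_i=\omega_i+R_i\big(a^{B^{i-1}}\big)\,\omega_{i-1}\quad(1\le i\le r),\qquad y_{r+1}=\iota_0\,\omega_r. \tag{15}$$
The map from the message to $(y_1,\dots,y_{r+1})$ is $\mathbb F_q$-linear.

In its kernel, the first $r$ equations determine $\omega_1,\dots,\omega_r$ from $\omega_0$. By (14), they give $\omega_r=R(a)\omega_0$. The last equation then reads $R(a)\iota_a\omega_0=0$, that is, $\iota_a\omega_0=0$. By Step 1, the kernel at $a=a_k$ is zero for $k\in S$ and has dimension $n/4$ for $k\notin S$.

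*Step 4: reduction of the degree.* Let $\phi_i$ be the inverse of the field automorphism $u\mapsto u^{B^{i-1}}$, applied to each coordinate. Then
$$\phi_i(y_i)=\phi_i(\omega_i)+\sum_{c=0}^{B-1}a^c\,\phi_i\big(\Gamma_{cB^{i-1}}\,\omega_{i-1}\big).$$
The right side is the value at $a$ of a polynomial vector of degree less than $B$. Its coefficients do not depend on $a$, and they are $\mathbb F_2$-linear in the message. Let $E_S(z)$ consist of these $r$ polynomial vectors and the constant vector $y_{r+1}$. Each $\phi_i$ is a bijection, so both claims follow from Step 3. ∎

**Cache Placement Strategy.** We use the placement of [2]. Split each file into $\binom Kt$ equal sub-files $W_{n',\tau}$, indexed by the sets $\tau\subseteq[K]$ with $|\tau|=t$. User $k$ stores the sub-files with $k\in\tau$. Choose $F$ so that a sub-file has $\nu(r+\frac12)n$ symbols, where $\nu$ is a large integer.

**Content Delivery Strategy.** For every set $S$ with $|S|=t+1$, form
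$$V_S=\sum_{k\in S}W_{d_k,\,S\setminus\{k\}} .$$
Cut $V_S$ into $\nu$ messages and encode each by Lemma 3. Stack the results for all $S$ into one polynomial vector $E(z)$, of height $n_0$.

Let all the $V_S$ range over all possible values. Then $E(a_k)$ ranges over an additive subgroup $\mathcal E_k\subseteq\mathbb F_q^{n_0}$ of size $q^{n_1}$, where
$$n_1=\nu n\left[\binom{K-1}{t}\Big(r+\frac12\Big)+\binom{K-1}{t+1}\Big(r+\frac14\Big)\right].$$
Put $T=n_1+\lceil\log_qK\rceil$. A uniformly random matrix $\mathbf G\in\mathbb F_q^{T\times n_0}$ annihilates a given nonzero vector with probability $q^{-T}$. Since $K(q^{n_1}-1)q^{-T}<1$, some $\mathbf G$ is injective on every $\mathcal E_k$. Fix such a matrix. The servers send the $T$ polynomials $\mathbf GE(z)$, one per slot.

**Correctness Proof.** User $k$ learns $\mathbf GE(a_k)$, and hence $E(a_k)$. By Lemma 3, it recovers $V_S$ for every $S\ni k$. Its cache contains every term of $V_S$ except $W_{d_k,S\setminus\{k\}}$, so it recovers its file.

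A file has $\binom Kt\nu(r+\frac12)n$ symbols. As $\nu\to\infty$, the normalized delay therefore tends to
$$\frac{\binom{K}{t+1}(r+\frac12)-\frac14\binom{K-1}{t+1}}{\binom Kt(r+\frac12)}=\frac{K-t}{t+1}\left(1-\frac{K-t-1}{(4r+2)K}\right).$$
This proves Theorem 3. ∎

## VI. Conclusions

A linear network can have full rank, and the same minimum cuts as a flexible network, and still be slower by an unbounded factor under every caching scheme. On dense Reed–Solomon networks with uncoded placement and a fixed cache fraction, the optimal gain is $t+\Theta(K\log L/\log K)$. Codes that are linear over the network's field achieve exactly $t+L$ when $t+L\le K$.

Several questions remain. The second-order terms in (5) do not match as $\gamma\to0$, and our bounds do not determine the order of the delay when $\gamma$ is much smaller than $\log L/\log K$. For coded placement, the converse loses a factor of five. Finally, the scheme of Section V needs blocks of length exponential in $K$.

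## Appendix A: Proof of Lemma 1

For a polynomial $P$ in $e$ variables over $\mathbb F_Q$, let $P^{(\mathbf i)}$ be its Hasse derivative of multi-index $\mathbf i$. The multiplicity $\operatorname{mult}(P,y)$ is the least weight $|\mathbf i|$ for which $P^{(\mathbf i)}(y)\ne0$. We use three facts from [9, Lemma 5, Proposition 6 and Lemma 8]:

- (M1) $\operatorname{mult}(P^{(\mathbf i)},y)\ge\operatorname{mult}(P,y)-|\mathbf i|$.
- (M2) For a polynomial curve $\psi$, $\operatorname{mult}(P\circ\psi,a)\ge\operatorname{mult}(P,\psi(a))$.
- (M3) If $P\ne0$ has degree at most $\Delta$, then $\sum_{y\in\mathbb F_Q^e}\operatorname{mult}(P,y)\le\Delta\,Q^{e-1}$.

It suffices to treat constant $V$, since we can apply the result to each conditional distribution and average. Put $\eta_k=H(Y_k)/\log Q$. We may assume that $\eta_j>0$. We will show that
$$\sum_{k=1}^KQ^{-\eta_k/\eta_j}\ \le\ L-1+\frac KQ. \tag{16}$$
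The right side is at most $L$. By convexity of the exponential, (16) gives
$$\frac1K\sum_k\frac{\eta_k}{\eta_j}\ge\frac{\log(K/L)}{\log Q}=1-\frac{\kappa}{K},$$
which is (6).

**Typical sets.** Fix $0<\delta<\eta_j/2$, and take $\nu$ independent copies of $(X_1,\dots,X_L)$. Let $A_k$ be the set of values of $Y_k^\nu$ whose probability lies between $Q^{-\nu(\eta_k+\delta)}$ and $Q^{-\nu(\eta_k-\delta)}$. Then $|A_k|\le Q^{\nu(\eta_k+\delta)}$.

For large $\nu$, the event that $Y_k^\nu\in A_k$ for all $k$ has probability at least $1/2$. We condition on this event. Every value of $Y_j^\nu$ then has probability at most $2Q^{-\nu(\eta_j-\delta)}$.

**Projection.** Let $e=\lfloor\nu(\eta_j-2\delta)\rfloor$, which is positive for large $\nu$. A uniformly random linear map $\pi$ into $\mathbb F_Q^e$ identifies two given distinct vectors with probability $Q^{-e}$. So, for some fixed $\pi$, the collision probability of $\pi(Y_j^\nu)$ is at most
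$$Q^{-e}+2Q^{-\nu(\eta_j-\delta)}\le Q^{-e}\big(1+2Q^{-\nu\delta}\big).$$
By the Cauchy–Schwarz inequality, the support $\mathcal G$ of $\pi(Y_j^\nu)$ satisfies
$$|\mathcal G|\ge\frac{Q^e}{1+2Q^{-\nu\delta}}. \tag{17}$$
For every $y\in\mathcal G$, there is a curve $\psi$ of degree at most $L-1$ with $\psi(a_j)=y$ and $\psi(a_k)\in\pi(A_k)$ for all $k$. Indeed, take $\psi(z)=\sum_lz^{l-1}\pi(X_l^\nu)$ for an outcome that produces $y$.

**Interpolation.** Put
$$\beta_k=\big(2K\,Q^{\nu(\eta_k+\delta)}\big)^{-1/e},\qquad \mu_k=\lfloor\beta_k\Delta\rfloor,$$
where $\Delta$ is a large integer. We ask for a polynomial of degree at most $\Delta$ that has multiplicity at least $\mu_k$ on $\pi(A_k)$ for every $k$. As $\Delta\to\infty$ with $\nu$ fixed, the number of linear conditions is at most
$$\sum_k|A_k|\binom{\mu_k+e-1}{e}\le\Big(\frac12+o(1)\Big)\frac{\Delta^e}{e!}.$$
This is less than the number $\binom{\Delta+e}{e}$ of coefficients. So a nonzero such polynomial $P$ exists.

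**Restriction to a curve.** By (M3) and (17), some $y\in\mathcal G$ satisfies
$$w:=\operatorname{mult}(P,y)\le\frac\Delta Q\big(1+2Q^{-\nu\delta}\big).$$
Choose $\mathbf i$ of weight $w$ with $P^{(\mathbf i)}(y)\ne0$, and let $\psi$ be the curve associated with $y$. The univariate polynomial $P^{(\mathbf i)}\circ\psi$ is nonzero at $a_j$, and its degree is at most $(L-1)\Delta$. By (M1) and (M2), its multiplicity at $a_k$ is at least $\mu_k-w$. Therefore
$$\sum_k(\mu_k-w)\le(L-1)\Delta .$$
Divide by $\Delta$ and let $\Delta\to\infty$:
$$\sum_k\beta_k\le L-1+\frac KQ\big(1+2Q^{-\nu\delta}\big).$$
As $\nu\to\infty$, each $\beta_k$ tends to $Q^{-(\eta_k+\delta)/(\eta_j-2\delta)}$. Letting $\delta\to0$ gives (16). ∎
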